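# ON THE LOCAL MINIMA OF THE D-GAP FUNCTION FOR BOX CONSTRAINED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-gap function of a box constrained variational inequality problem may have wells, that is, regions that contain no solution and are enclosed by a barrier. We show that their depth is governed by a number $\theta$ which measures the failure of the $P_0$ property. For a continuous mapping on $\Re^n$ and parameters $\alpha<\beta$, no well of the normalized square root of the D-gap function is deeper than $\sqrt{n/(\alpha\beta)}\,\theta$, and this constant is best possible. For a mapping with Lipschitz constant $L$, the supremum of the depths over all boxes and constant shifts is at least $\theta/(\beta+L)$. A continuous mapping has no wells for any box and shift if and only if it is a $P_0$-function.

We then compare two Newton methods on a bounded box, for mappings within a small $C^1$ distance $\eta$ of an affine mapping. The hybrid Josephy-Newton method, stopped only at solutions, succeeds from every starting point unless the shift lies within $O(\eta)$ of finitely many hyperplanes. If the linear part has nonzero principal minors, one of them negative, then Newton's method for the natural residual with a D-gap line search fails from an open set of starting points, for a ball of shifts that does not shrink with $\eta$.

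**Key words:** Variational inequality problem, box constraints, D-gap function, local minimum, $P_0$-function, topological degree, Newton's method.

## 1 Introduction

Consider a continuous mapping $F:\Re^n\to\Re^n$ and a box
$$X=\{x\in\Re^n\mid l_i\le x_i\le u_i,\ i=1,\dots,n\},\qquad -\infty\le l_i<u_i\le+\infty .$$
The box constrained variational inequality problem (VIP) asks for a point $x^*\in X$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall\,y\in X.\tag{1}$$
From the regularized gap function of Fukushima [5],
$$f_\gamma(x)=\max_{y\in X}\Big\{\langle F(x),x-y\rangle-\frac\gamma2\|y-x\|^2\Big\},$$
Peng [12] and Yamashita, Taji and Fukushima [17] built the *D-gap function* $g=f_\alpha-f_\beta$. The parameters $0<\alpha<\beta$ are fixed throughout this paper. The function $g$ is nonnegative on $\Re^n$, and its zeros are the solutions of (1). We measure its values on the scale
$$h(x):=\sqrt{2g(x)/(\beta-\alpha)}.$$

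A method that minimizes $g$ may end at a local minimizer that is not a solution, and several conditions are known to exclude this. A stationary point is a solution if the Jacobian there is positive definite [17] or, for boxes, a P-matrix [9]. Nonsmooth versions, with hypotheses on generalized derivatives, are given by Tawhid and Gowda [16] for complementarity problems and by Li, Meng and Yang [11]. For the Fischer-Burmeister merit function, a $P_0$ Jacobian suffices [4]. It is also known that bounded solution sets of $P_0$ problems are connected; see Facchinei [3], Gowda and Sznajder [6], and Ravindran and Gowda [15]. These results give no estimate once their hypotheses fail.

Our starting point is an observation of Peng, Kanzow and Fukushima [14, Section 4]. They combined the hybrid Josephy-Newton method of [13] with a preprocessor, the Newton method for the natural residual from [10]. Both methods minimize $g$ using local information, yet the preprocessor was caught in local minima much more often. This leads us to ask which mappings produce such minima, how deep they can be, and why they affect the two methods differently.

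We call a nonempty bounded open set $U$ a *well* if it contains no solution of (1) and its *depth*
$$\min_{\partial U}h-\min_{\bar U}h$$
is positive. Every well contains a local minimizer of $g$ that is not a solution, and every strict local minimizer that is not a solution lies in a well. Let $W(F)$ be the supremum of the depths over all boxes and all *shifts* $F+q$, $q\in\Re^n$, with $W(F)=0$ if there are no wells. Our main result is
$$\frac{\theta}{\beta+L}\ \le\ W(F)\ \le\ \sqrt{\frac n{\alpha\beta}}\;\theta ,\tag{2}$$
where $\theta$ is the supremum of the margins by which pairs of points violate the definition of a $P_0$-function. The upper bound needs only continuity and is attained for every $n,\alpha,\beta$. The lower bound holds when $F$ has Lipschitz constant $L$. For any continuous $F$, we have $W(F)=0$ if and only if $F$ is a $P_0$-function. For nearly affine mappings on bounded boxes, we also prove a separation between the two Newton methods that agrees with the observation in [14].

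Two ideas come from Gowda and his coauthors [6, 7, 15]: equation reformulations inherit the $P$ and $P_0$ properties, and degree theory then gives information on their zeros. Given Lemma 2.2 below, the case $\theta=0$ of our upper bound could also be obtained by their methods. To our knowledge, the bounds for $\theta>0$ and the comparison of the two methods are new.

Section 2 writes $h$ as the norm of a mapping with suitable order properties. Section 3 studies the local minima and proves (2). Section 4 treats the two Newton methods, and Section 5 contains some final remarks.

## 2 Preliminaries

All norms are Euclidean, and $F'(x)$ denotes the Jacobian. For $x\ne y$, let
$$m(x,y):=\min_{i:\,x_i\ne y_i}\ \operatorname{sgn}(x_i-y_i)\,\big(F_i(y)-F_i(x)\big).$$
The mapping $F$ is a *P-function* on a set $S$ if $m(x,y)<0$ for all distinct $x,y\in S$, and a *$P_0$-function* on $S$ if $m(x,y)\le0$ for all such pairs. We define
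$$\theta(S):=\sup\big(\{0\}\cup\{m(x,y)\mid x,y\in S,\ x\ne y\}\big),\qquad\theta:=\theta(\Re^n)\in[0,\infty].$$
These numbers are unchanged by shifts, and $\theta=0$ exactly when $F$ is a $P_0$-function on $\Re^n$.

Let $\Pi_X$ be the projection onto $X$ and put $R_\gamma(x):=x-\Pi_X(x-F(x)/\gamma)$. The *natural residual* is $R_1$. The $i$th component of $R_\gamma(x)$ is $r_i(\gamma;x_i,F_i(x))$, where
$$r_i(\gamma;a,b):=\operatorname{mid}\{a-u_i,\ b/\gamma,\ a-l_i\}\tag{3}$$
and mid denotes the median. The sign of (3) is the median of the three signs, so it does not depend on $\gamma$. Our first lemma collects some elementary facts.

**Lemma 2.1** *For every $x\in\Re^n$, the following hold.*

*(a) $h(x)^2=\frac1{\beta-\alpha}\int_\alpha^\beta\|R_\gamma(x)\|^2\,d\gamma$.*

*(b) The function $\gamma\mapsto|r_i(\gamma;a,b)|$ is nonincreasing, and $\gamma\mapsto\gamma|r_i(\gamma;a,b)|$ is nondecreasing. Hence $\|R_\gamma(x)\|\le\max\{1,\beta/\gamma\}\,h(x)$ for all $\gamma>0$.*

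*(c) $h(x)\ge\operatorname{dist}(x,X)$, and $h(x)\le\operatorname{diam}X$ if $x\in X$.*

**Proof** The maximizer in the definition of $f_\gamma(x)$ is $x-R_\gamma(x)$. Thus $-\frac12\|R_\gamma(x)\|^2$ is a subgradient of the convex function $\gamma\mapsto f_\gamma(x)$, and integration gives (a).

If $r_i\ge0$, then $r_i=\operatorname{mid}\{(a-u_i)^+,b^+/\gamma,(a-l_i)^+\}$, which shows both monotonicity statements. The case $r_i\le0$ is symmetric. By (a) we get $\|R_\beta(x)\|\le h(x)$, and (b) follows.

Part (c) follows from (a) and $x-R_\gamma(x)\in X$. □

Because the sign of (3) is independent of $\gamma$, we can take a signed square root in each coordinate:
$$\phi_i(a,b):=\operatorname{sgn}r_i(1;a,b)\,\Big(\frac1{\beta-\alpha}\int_\alpha^\beta r_i(\gamma;a,b)^2\,d\gamma\Big)^{1/2},\qquad\Phi_i(x):=\phi_i(x_i,F_i(x)).$$

**Lemma 2.2** *The functions $\phi_i$ are continuous, and $h=\|\Phi\|$. Moreover,*
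$$(a-a')(b-b')>0\quad\Longrightarrow\quad(a-a')\big(\phi_i(a,b)-\phi_i(a',b')\big)>0,\tag{4}$$
$$|\phi_i(a,b)-\phi_i(a,b')|\le|b-b'|/\sqrt{\alpha\beta}.\tag{5}$$

**Proof** Write $\|\cdot\|_*$ for the root mean square norm of a function of $\gamma\in[\alpha,\beta]$. Then $\phi_i=\|r_i^+\|_*-\|r_i^-\|_*$, where $r_i^\pm$ are the positive and negative parts of $r_i$. This proves continuity. Lemma 2.1(a) gives $h=\|\Phi\|$.

Let $a>a'$ and $b>b'$. By (3), $r_i(\gamma;a,b)>r_i(\gamma;a',b')$ for every $\gamma$. Each side has a constant sign, so $\phi_i(a,b)>\phi_i(a',b')$. This proves (4).

If $\phi_i(a,b)\phi_i(a,b')\ge0$, the left side of (5) is at most
$$\|r_i(\cdot\,;a,b)-r_i(\cdot\,;a,b')\|_*\le|b-b'|\,\|1/\gamma\|_*=|b-b'|/\sqrt{\alpha\beta}.$$
Otherwise, split the interval between $b$ and $b'$ at a zero of $\phi_i(a,\cdot)$ and add the two estimates. □

When several mappings are considered on the same box, we indicate the mapping by a subscript. By (5),
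$$|h_F(x)-h_G(x)|\le\|F(x)-G(x)\|/\sqrt{\alpha\beta}.\tag{6}$$

If $F$ is continuously differentiable, so is $g$, and by [5, 17]
$$\nabla g(x)=F'(x)^Tp(x)+v(x),\qquad p:=R_\alpha-R_\beta,\quad v:=\beta R_\beta-\alpha R_\alpha .\tag{7}$$
Lemma 2.1(b) gives $p_iv_i\ge0$. Since $\alpha p+v=(\beta-\alpha)R_\beta$, a point with $p=v=0$ is a solution.

Finally, we recall three properties of the Brouwer degree [2, Chapter 1]. Let $U$ be bounded and open, and let $\Phi:\bar U\to\Re^n$ be continuous with no zero on $\partial U$. Then $\deg(\Phi,U)$ depends only on the homotopy class of $\Phi:\partial U\to\Re^n\setminus\{0\}$. If the degree is nonzero, $\Phi$ has a zero in $U$. The mapping $x\mapsto x-x^0$ has degree 1 if $x^0\in U$ and degree 0 if $x^0\notin\bar U$.

## 3 Local Minima of the D-Gap Function

We begin with a direct consequence of Lemma 2.2, which requires no derivative of any kind.

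**Theorem 3.1** *Suppose that $F$ is continuous and is a P-function on an open set $V$. Then every local minimizer of $g$ in $V$ solves (1). If $V=\Re^n$ and $X$ is bounded, then $\Phi$ is a homeomorphism of $\Re^n$.*

**Proof** By (4), $\Phi$ is injective on $V$. By invariance of domain [2], it is an open mapping on $V$. Hence $\|\Phi\|$ has no local minimum in $V$ with a positive value. If $X$ is bounded, $\|\Phi\|$ is coercive by Lemma 2.1(c). For $V=\Re^n$, the range of $\Phi$ is then both open and closed. □

The P property is not necessary for the first conclusion, and the $P_0$ property is not sufficient.

**Example 3.2** (a) Let $X=[0,1]$ and $F\equiv\alpha/2$. This is a $P_0$-function, and $g$ is a positive constant on $(1/2,1)$.

(b) Let $F(x)=(x_1x_2^2+x_2^{5/3},\,x_2)$, with the real cube root. This continuously differentiable mapping is constant on the line $x_2=0$, so it is not a P-function. Nevertheless, for every box and shift, all local minimizers of $g$ are solutions.

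On the half planes $x_2>0$ and $x_2<0$, this follows from Theorem 3.1. Now let $(a,0)$ be a stationary point that is not a solution. Since $F'(a,0)=\operatorname{diag}(0,1)$, formula (7) gives $v_1=0$ and $p_2+v_2=0$. Thus $p_2=v_2=0$ and $p_1\ne0$. At $(a,t)$, both $p_2$ and $v_2$ are $O(|t|)$, so
$$\frac d{dt}g(a,t)=\frac53\,p_1(a,0)\,t^{2/3}+o(t^{2/3}).$$
This has the same strict sign on both sides of $t=0$, so $(a,0)$ is not a local minimizer.

The minimizers in part (a) are not enclosed by a barrier. For wells there is an exact criterion, and the next lemma is the key to it. We put
$$\kappa:=\sqrt{n/(\alpha\beta)}.$$

**Lemma 3.3** *Let $F$ be continuous, let $U$ be a nonempty bounded open set, and suppose that $x^0\in\Re^n$ satisfies*
$$h(x^0)+\kappa\,\theta(\partial U\cup\{x^0\})<\min_{\partial U}h.\tag{8}$$
*Then $\deg(\Phi,U)=1$ if $x^0\in U$, and $\deg(\Phi,U)=0$ otherwise.*

**Proof** By (8), $x^0\notin\partial U$ and $\Phi$ has no zero on $\partial U$. Choose $w>\theta(\partial U\cup\{x^0\})$ with $h(x^0)+\kappa w<\min_{\partial U}h$. For $x\in\partial U$, define
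$$c_i(x):=\max\big\{0,\ (x_i-x_i^0)\big(F_i(x)-F_i(x^0)\big)+w|x_i-x_i^0|\big\}.$$
Since $m(x,x^0)<w$, at least one $c_i(x)$ is positive. We may therefore define
$$s_i(x):=\operatorname{sgn}(x_i-x_i^0)\,\frac{c_i(x)}{\max_jc_j(x)},\qquad\Psi_i(x):=\phi_i\big(x_i,F_i(x)+ws_i(x)\big)-\Phi_i(x^0).$$
The functions $s_i$ are continuous on $\partial U$, because $c_i$ vanishes where $x_i=x_i^0$. Also $|s_i|\le1$. By (5),
$$\|\Psi(x)-\Phi(x)\|\le\kappa w+h(x^0)<\|\Phi(x)\|,\quad\forall\,x\in\partial U.$$
Hence the linear homotopy from $\Phi$ to $\Psi$ has no zero on $\partial U$.

Fix $x\in\partial U$ and an index $i$ that maximizes $c_i(x)$. Then $s_i(x)=\operatorname{sgn}(x_i-x_i^0)$, and so
$$(x_i-x_i^0)\big(F_i(x)+ws_i(x)-F_i(x^0)\big)=c_i(x)>0.$$
By (4), $(x_i-x_i^0)\Psi_i(x)>0$. Hence the linear homotopy from $\Psi$ to $x\mapsto x-x^0$ has no zero on $\partial U$ either, and the assertion follows. □

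**Theorem 3.4** *Let $F$ be continuous and let $X$ be a box.*

*(a) Every well $U$ has depth at most $\kappa\,\theta(\bar U)$.*

*(b) Let $U$ be a nonempty bounded open set and let $S:=\{x\mid h(x)+\kappa\theta<\min_{\partial U}h\}$. If $S$ meets $U$, then $S\subseteq U$, the VIP is solvable, and all its solutions lie in $U$.*

*(c) If $X$ is bounded and $t>\max\{h(x),h(x')\}+\kappa\theta$, then $x$ and $x'$ are joined by a path on which $h<t$.*

**Proof** (a) If the depth were larger, a minimizer $x^0\in U$ of $h$ over $\bar U$ would satisfy (8). Then $\deg(\Phi,U)=1$, and $U$ would contain a solution.

(b) Every point of $S$ satisfies (8). A point of $S\cap U$ gives $\deg(\Phi,U)=1$, so a solution exists. A point of $S\setminus U$ would give degree 0, so $S\subseteq U$. Since $S$ is nonempty, it contains all zeros of $h$.

(c) Let $U$ be the component of $\{h<t\}$ that contains $x$. It is open and path connected, it is bounded by Lemma 2.1(c), and $h=t$ on $\partial U$. Both $x$ and $x'$ belong to $S$, so $x'\in U$ by (b). □

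The constant $\kappa$ cannot be lowered.

**Example 3.5** Let $e=(1,\dots,1)^T$, let $P$ be the orthogonal projection onto $e^\perp$, and put
$$F(x)=\psi(e^Tx)\,e+Px,\qquad\psi(t)=1+\min\{t+2,|t|\}.$$
We have $\psi(t)-\psi(t')\le1$ whenever $t<t'$. Therefore
$$\langle F(x)-F(y),x-y\rangle\ge-|e^T(x-y)|\ge-\sum_i|x_i-y_i|.$$
The left side is at most $-m(x,y)\sum_i|x_i-y_i|$, so $\theta\le1$. The pair $x=0$, $y=-e/n$ shows that $\theta=1$.

Take $X=\Re^n$, so that $h(x)^2=\big(n\psi(e^Tx)^2+\|Px\|^2\big)/(\alpha\beta)$, and let
$$U=\{x\mid|e^Tx|<1,\ \|Px\|<2\sqrt n\}.$$
Then $\min_{\bar U}h=\kappa$ and $\min_{\partial U}h=2\kappa$. Thus $U$ is a well of depth exactly $\kappa\theta$. Any sufficiently large bounded box gives the same values of $h$ on $\bar U$.

We turn to the converse. A single pair that violates the $P_0$ property produces a well, even in a problem with a unique solution. We state the result in a form that is stable under perturbation, as needed in Section 4.

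**Theorem 3.6** *Let $F$ be continuous and let $m:=m(x,y)>0$. Let $X$ be a bounded box that contains $x$ and has $y$ as a vertex. Choose $\rho>0$ such that*
$$\|F(z)-F(y)\|+\beta\rho\le m,\quad\forall\,z\in B:=\{z\mid\|z-y\|\le\rho\}.\tag{9}$$
*Then for each $\epsilon\in(0,\rho)$ there are $\bar q\in\Re^n$ and $\tau>0$ with the following property. If $G$ is continuous and $\|G(z)-F(z)-\bar q\|\le\tau$ whenever $\operatorname{dist}(z,X)\le\rho$, then*
$$h_G(z)=\|z-y\|\quad\text{on }B,\qquad0<\inf_{z\notin B}h_G(z)<\epsilon.\tag{10}$$
*In particular, $y$ is the only solution of the VIP for $G$, and there is a well of depth greater than $\rho-\epsilon$.*

**Proof** Put $\nu_i=1$ if $y_i=l_i$ and $\nu_i=-1$ if $y_i=u_i$. If $x_i\ne y_i$, then $\nu_i=\operatorname{sgn}(x_i-y_i)$. Define
$$q_i^0:=\begin{cases}-F_i(x)&\text{if }x_i\ne y_i,\\ \nu_i\big(m+|F_i(x)|+|F_i(y)|\big)&\text{if }x_i=y_i,\end{cases}$$
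and let $F^t:=F+q^0+t\nu$ for $t\ge0$. Then $x$ solves the VIP for $F^0$, and $\nu_iF^0_i(y)\ge m$ for all $i$. By (9),
$$\nu_iF_i^t(z)\ge\beta\rho+t,\quad\forall\,z\in B,\ i=1,\dots,n.\tag{11}$$
It follows from (3) that the residuals of $F^t$ satisfy $R_\gamma(z)=z-y$ for $z\in B$ and $\gamma\le\beta$. Hence $h_{F^t}(z)=\|z-y\|$ on $B$. In particular, $x\notin B$.

Let $\mu(t):=\inf_{z\notin B}h_{F^t}(z)$. This function is continuous by (6), and $\mu(0)=0$. For large $t$, we have $\nu_iF_i^t>0$ on $X$ for all $i$, so $y$ is the only solution. Since $h_{F^t}$ is coercive, $\mu(t)>0$ for such $t$. We can therefore fix $t>0$ with $0<\mu(t)<\epsilon$. Put $\bar q:=q^0+t\nu$, and choose $\tau\in(0,t]$ with
$$\tau/\sqrt{\alpha\beta}<\min\{\mu(t),\ \epsilon-\mu(t)\}.$$

Let $G$ be as in the statement. By (11), $\nu_iG_i\ge\beta\rho$ on $B$, which gives the first part of (10). Where $\operatorname{dist}(z,X)\le\rho$, inequality (6) gives $|h_G-h_{F^t}|\le\tau/\sqrt{\alpha\beta}$. Elsewhere both functions exceed $\rho$. This gives the second part of (10).

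Finally, $U=\{z\notin B\mid h_G(z)<\rho\}$ is nonempty, bounded and open, it contains no solution, and $h_G=\rho$ on $\partial U$. □

**Corollary 3.7** *For a continuous mapping $F$, the following statements are equivalent.*

*(i) $F$ is a $P_0$-function.*

*(ii) There is no well for any box and any shift.*

*(iii) For every bounded box and every shift, all level sets $\{g\le c\}$, $c\ge0$, are connected.*

*Moreover, the upper bound in (2) holds. The lower bound holds if $F$ has Lipschitz constant $L$.*

**Proof** Theorem 3.4(a) gives the upper bound and shows that (i) implies (ii).

If (i) holds and $X$ is bounded, each set $\{h<t'\}$ is connected by Theorem 3.4(c). The set $\{h\le t\}$ is the intersection of the closures of these sets over $t'>t$. A nested intersection of compact connected sets is connected, so (iii) holds.

If (i) fails, take a pair with $m(x,y)>0$. A box as in Theorem 3.6 exists, and so does $\rho$, by continuity. For $G=F+\bar q$ there is a well. By (10), the set $\{h_G\le\epsilon\}$ meets $B$ and its complement but misses $\partial B$. Hence (ii) and (iii) both fail.

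In the Lipschitz case, $\rho=m(x,y)/(\beta+L)$ satisfies (9). Letting $\epsilon\to0$ and taking the supremum over all pairs gives the lower bound. □

No other continuous merit function avoids wells on a larger class of mappings. To see this, keep the notation of Theorem 3.6. Let $\Theta(z,q)\ge0$ be continuous on $\Re^n\times\Re^n$ and vanish exactly when $z$ solves the VIP for $F+q$. Let $U=V\setminus B$, where $V$ is an open ball containing $X\cup B$, and let $t^*$ be the largest zero of $\mu$. For $q=q^0+t^*\nu$, the function $\Theta(\cdot,q)$ has a zero in $U$ and is positive on $\partial U$. For slightly larger $t$, the set $U$ contains no solution and is therefore a well of $\Theta(\cdot,q^0+t\nu)$.

## 4 A Comparison of Two Newton Methods

In this section, $X$ is bounded with diameter $D$, and $F$ is continuously differentiable. Every linearized VIP then has a solution, which need not be unique.

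We use the method of [13, 14] with one change: it stops only at a solution, and not at other stationary points. The implementation in [14] likewise does not stop the hybrid method on a small gradient.

**Algorithm.** Fix $\omega,\zeta,\delta,\sigma\in(0,1)$ and $x^0\in\Re^n$. While $g(x^k)>0$, do the following.

**Step 1:** Let $z^k$ be any solution of the VIP on $X$ for the mapping $z\mapsto F(x^k)+F'(x^k)(z-x^k)$. If
$$g(z^k)\le\zeta g(x^k),\tag{12}$$
put $x^{k+1}=z^k$ and skip Steps 2 and 3.

**Step 2:** Put $d^k=z^k-x^k$ if this vector satisfies
$$\langle\nabla g(x^k),d^k\rangle\le-\sigma\max\{\|\nabla g(x^k)\|^2,\|d^k\|^2\}.\tag{13}$$
Otherwise put $d^k=-\nabla g(x^k)$.

**Step 3:** Put $x^{k+1}=x^k+\lambda_kd^k$, where $\lambda_k$ is the largest $\lambda\in\{1,\omega,\omega^2,\dots\}$ with
$$g(x^k+\lambda d^k)\le g(x^k)+\delta\lambda\langle\nabla g(x^k),d^k\rangle.$$

The basic convergence theorem [14, Theorem 3.1] is not affected by the change.

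**Lemma 4.1** *The values $g(x^k)$ are nonincreasing and the iterates are bounded. If the sequence is infinite, each accumulation point is a stationary point of $g$.*

**Proof** The first two claims follow from the construction and Lemma 2.1(c). If (12) holds infinitely often, then $g(x^k)\to0$. Otherwise the method is eventually an Armijo method whose directions all satisfy (13). They are therefore gradient related, and the standard theorem on such methods [1, Proposition 1.2.1] gives stationarity. □

We say that the Algorithm *succeeds* if, for every starting point and every choice of the points $z^k$, it either stops at a solution or gives $g(x^k)\to0$.

Fix a matrix $M$ and let $\Omega:=\{x\mid\operatorname{dist}(x,X)\le D/\sqrt\zeta\}$. We consider mappings
$$F(x)=Mx+q+N(x),\qquad\|N(x)\|\le\eta,\quad\|N'(x)\|\le\eta,\quad\forall\,x\in\Omega,\tag{14}$$
where $N$ is continuously differentiable on $\Re^n$. The next theorem places no condition on $M$.

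**Theorem 4.2** *There are a finite union $H$ of hyperplanes and constants $C,\eta_0>0$, depending only on $M,X,\alpha,\beta,\zeta$, such that the Algorithm succeeds for every mapping (14) with $\eta\le\eta_0$ and $\operatorname{dist}(q,H)>C\eta$.*

**Proof** We first show that the method reaches a level of order $\eta$ within two iterations. By Lemma 2.1(c), $h(z^0)\le D$. If $h(x^0)\ge D/\sqrt\zeta$, then (12) holds at $k=0$. Thus $h(x^1)\le D/\sqrt\zeta$ in every case, and $x^k\in\Omega$ for all $k\ge1$.

The point $z^1$ solves the linearized problem, so (6) yields
$$h(z^1)\le\frac{\|N(z^1)-N(x^1)-N'(x^1)(z^1-x^1)\|}{\sqrt{\alpha\beta}}\le\sqrt\zeta\,C_1\eta,\qquad C_1:=\frac{2+\operatorname{diam}\Omega}{\sqrt{\zeta\alpha\beta}}.$$
If $h(x^1)\ge C_1\eta$, then (12) holds at $k=1$. Therefore
$$h(x^k)\le C_1\eta,\quad\forall\,k\ge2.\tag{15}$$

Next we define $H$. Consider a vertex $y$ of $X$ and index sets $A\ne\emptyset$ and $J$ for which the submatrix $M_{AJ}$ has linearly dependent rows. This includes the case $J=\emptyset$. The set
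$$\{q\mid(Mx+q)_A=0\text{ for some }x\text{ with }x_i=y_i\text{ for all }i\notin J\}\tag{16}$$
is a proper affine subspace. Choose a hyperplane containing each of these finitely many subspaces, and let $H$ be their union. Take $\eta_0$ so small that every submatrix of $M$ with independent rows keeps this property under perturbations of norm at most $\eta_0$.

Suppose that the Algorithm does not succeed. By Lemma 4.1 and (15), there is a stationary point $\bar x\in\Omega$ with $0<h(\bar x)\le C_1\eta$. By Lemma 2.1(b),
$$\|R_\gamma(\bar x)\|\le C_2\eta,\quad\forall\,\gamma\in[\alpha,\beta],\qquad C_2:=C_1\beta/\alpha.\tag{17}$$
Define
$$A:=\{i\mid[R_\gamma(\bar x)]_i=F_i(\bar x)/\gamma\text{ for some }\gamma\in[\alpha,\beta]\},$$
$$J:=\{i\mid[R_\gamma(\bar x)]_i\notin\{\bar x_i-l_i,\ \bar x_i-u_i\}\text{ for all }\gamma\in[\alpha,\beta]\}.$$

For $i\notin A$, the continuous function $\gamma\mapsto[R_\gamma(\bar x)]_i$ takes at most two values on $[\alpha,\beta]$. It is thus constant, and $p_i=0$ in (7). For $i\in J$, we have $\gamma[R_\gamma(\bar x)]_i=F_i(\bar x)$ on $[\alpha,\beta]$, so $v_i=0$. Moreover $p\ne0$, since otherwise stationarity would give $v=0$ and $\bar x$ would be a solution.

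The components of $\nabla g(\bar x)=0$ with indices in $J$ now read
$$\big(F'(\bar x)_{AJ}\big)^Tp_A=0,\qquad p_A\ne0.$$
By the choice of $\eta_0$, the rows of $M_{AJ}$ are dependent.

By (17), each $\bar x_i$ with $i\notin J$ lies within $C_2\eta$ of a bound. Move these components to those bounds and call the resulting point $x'$. Again by (17), $|F_i(\bar x)|\le\beta C_2\eta$ for $i\in A$. Hence
$$\|(Mx'+q)_A\|\le C\eta,\qquad C:=1+\sqrt n\,C_2(\beta+\|M\|).$$
Thus $q$ lies within $C\eta$ of one of the subspaces (16), and $\operatorname{dist}(q,H)\le C\eta$. □

In any fixed bounded region, the shifts for which the Algorithm can fail therefore form a set of measure $O(\eta)$.

We now consider methods of the type used as a preprocessor in [14]. A *residual Newton iteration* is a sequence $x^{k+1}=x^k+\lambda_kd^k$ with $\lambda_k\in[0,1]$ and $g(x^k)\le g(x^0)$, in which each direction satisfies
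$$d^k=-\nabla g(x^k)\qquad\text{or}\qquad V_kd^k=-R_1(x^k).$$
Here the $i$th row of $V_k$ is the $i$th row of either $F'(x^k)$ or the identity matrix. The definition covers both the Armijo rule and its nonmonotone variant [8].

**Theorem 4.3** *Suppose that all principal minors of $M$ are nonzero and that at least one is negative. Then there are an open ball $Q$ and a number $\eta_1>0$ such that the following statements hold for every mapping (14) with $q\in Q$ and $\eta\le\eta_1$.*

*(a) The VIP has exactly one solution, and the Algorithm succeeds.*

*(b) There is a nonempty open set of starting points from which every residual Newton iteration satisfies $\inf_kg(x^k)>0$.*

**Proof** The $2^n$ matrices formed from corresponding rows of $M$ and the identity are nonsingular. For small $\eta$, the inverses of the matrices $V_k$ are therefore uniformly bounded while $x^k\in\Omega$. By (7) and Lemma 2.1(b), there is a constant $K>0$, independent of $q$ and $N$, such that
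$$\|x^{k+1}-x^k\|\le Kh(x^k)\quad\text{whenever }x^k\in\Omega.\tag{18}$$

A principal submatrix with negative determinant has a negative real eigenvalue. Extending a corresponding eigenvector by zeros gives $d\ne0$ with $d_i(Md)_i<0$ whenever $d_i\ne0$. Let $y_i=l_i$ if $d_i\ge0$ and $y_i=u_i$ otherwise. Scale $d$ by a positive factor so that $x:=y+d\in X$. Then $m(x,y)>0$ for the linear mapping $M$.

Apply Theorem 3.6 to this mapping, with some $\rho\le D$ and with $\epsilon=\rho/(1+K)$, to obtain $\bar q$ and $\tau$. Choose an open ball $Q$ that lies within distance $\tau/2$ of $\bar q$ and has positive distance from $H$. Choose $\eta_1\le\min\{\tau/2,\eta_0\}$ so small that (18) holds and $C\eta_1<\operatorname{dist}(Q,H)$. Then (10) holds for every mapping $F$ under consideration. Together with Theorem 4.2, this proves (a).

For (b), start in the nonempty open set $\{z\notin B\mid h(z)<\epsilon\}$. All iterates satisfy $h(x^k)<\epsilon$, so they lie in $\Omega$. If $x^k\notin B$, then (18) gives
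$$\|x^{k+1}-y\|>\rho-K\epsilon=\epsilon.$$
Since $h(z)=\|z-y\|$ on $B$, the point $x^{k+1}$ cannot belong to $B$. Hence the whole sequence stays outside $B$, where $h$ has a positive infimum by (10). □

The two proofs show where the methods differ. The steps of a residual Newton iteration shrink with $h$, so it cannot leave a well whose bottom is sufficiently low. The Josephy-Newton step can cross the whole box, and it is accepted whenever the current level is large compared with the linearization error.

Below that level the hybrid method can be trapped as well, and the order $\eta$ in Theorem 4.2 cannot be improved.

**Example 4.4** Let $X=[0,1]\times[-1,1]$ and
$$F(x)=\big(q_1-x_1,\ \ q_2+x_2+\eta\psi(x_1)\big),\qquad1<q_1<1+\eta/4,\quad|q_2|<1/2.$$
Here $\psi$ is continuously differentiable, with $|\psi|\le1$, $|\psi'|\le1$, $\psi(0)=1/4$, and $\psi=0$ on $[1/2,\infty)$. These shifts fill a rectangle of area $\eta/4$. Since $F_1>0$ on $X$, every solution has $x_1=0$.

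Start at $x^0=(1,-q_2)$. This point would be a solution for $q_1=1$, so $h(x^0)<\eta/(4\sqrt{\alpha\beta})$ by (6). We claim that, for small $\eta$, all iterates satisfy $x_1^k>3/4$.

At such an iterate, the linearized problem has the unique solution $z^k=(0,-q_2)$. There $R_\gamma(z^k)=(0,\eta/(4\gamma))$ for $\gamma\in[\alpha,\beta]$, so $h(z^k)=\eta/(4\sqrt{\alpha\beta})$ and (12) fails. Test (13) also fails, because $\|z^k-x^k\|>3/4$ while $\|\nabla g(x^k)\|=O(\eta)$. The method therefore takes a gradient step of length $O(\eta)$.

On the strip $1/4\le x_1\le3/4$ we have $h\ge\frac14\min\{1,1/\beta\}$. The next iterate can thus neither enter nor cross this strip. This proves the claim, and the Algorithm does not succeed.

Theorems 4.2 and 4.3 also apply to general continuously differentiable mappings on small boxes. Consider the box $\bar x+tX$ and the mapping $F-F(\bar x)+tq$, with $t>0$. The substitution $x=\bar x+t\xi$ and division of the mapping by $t$ divide $g$ by $t^2$ and leave both iterations unchanged. The new problem has the form (14), with $M=F'(\bar x)$ and $\eta\to0$ as $t\to0$. If $F'$ is locally Lipschitz, then $\eta=O(t)$.

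## 5 Concluding Remarks

Over all boxes and shifts, the D-gap function of a continuous mapping is free of wells exactly when the mapping is a $P_0$-function. Outside this class, the depth of a well is bounded by the violation of the $P_0$ property on its closure, with a sharp constant. For Lipschitz mappings, (2) determines the largest depth up to a factor depending on $n,\alpha,\beta$ and $L$.

Two questions remain open. The first concerns the continuous mappings for which all local minimizers, including flat ones, are solutions for every box and shift. By Theorem 3.1, Example 3.2 and Corollary 3.7, this class lies strictly between the P-functions and the $P_0$-functions, and we have no intrinsic description of it. The second concerns Section 4, which covers nearly affine mappings and small boxes. It identifies a mechanism for the behavior reported in [14], but it does not decide whether that mechanism accounts for the results on the strongly nonlinear or unbounded test problems used there.
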